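# Matroid Games Need Nearly Linearly Many Rounds of Products and Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Goemans and Jaillet (2016) solve zero-sum games over the bases of a matroid using Bregman projections and generalized counting. They also show that, for a positive diagonal loss matrix, one projection finds the symmetric Nash equilibrium whenever it exists. We prove unconditional limits on these tools. Even for the identity loss matrix, finding a general equilibrium on $m$ elements takes $\Omega(m/\log m)$ adaptive rounds. This holds when every round contains polynomially many exact projections, exact counts and best responses. Next, with approximate counting, additive accuracy $\epsilon m$ takes $\Theta(1/\epsilon)$ rounds for $\epsilon\ge(\log m/m)^{1/3}$, so mirror prox is optimal in this range. Finally, deciding whether a symmetric equilibrium exists takes $\Omega(m/\log m)$ rounds for a tridiagonal positive semidefinite loss matrix, whereas three rounds suffice for every positive definite one.

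**Keywords:** matroid games, Bregman projections, generalized counting oracles, adaptive complexity, pointer chasing, symmetric Nash equilibria

## 1. Introduction

Two players each choose a base of a matroid $M$ on $m$ elements, and the first pays the second the number of elements they have in common. More generally, the payment may be a bilinear function of the two bases, given by a loss matrix $L$. Nash equilibria of this game are the saddle points of

$$\min_{x\in B(M)}\ \max_{y\in B(M)}\ x^TLy,$$

where $B(M)$ is the base polytope. We write $\mathrm{val}(M)$ for the value when $L=I$.

Gupta, Goemans and Jaillet (2016), henceforth GGJ, approach such games in three ways. They run mirror descent using an algorithm for separable convex minimization over $B(M)$. They run multiplicative weights on product distributions using a generalized counting oracle. For positive diagonal $L$ they dispense with learning: a symmetric equilibrium, if there is one, is a lexicographically optimal base, which is a single projection. They sought a constructive method for general equilibria as well, and left that case open.

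In this paper we ask how many calls to these subroutines are needed. We let an algorithm combine all of them, make polynomially many calls in parallel, and compute without restriction between calls. We count only the rounds.

### 1.1 Exact equilibria

A projection is a powerful operation. One Euclidean projection onto a submodular base polytope minimizes the submodular function (Fujishige, 2005). Exact counting of bases is #P-hard. One might therefore hope that a few such calls solve the game, at least when $L=I$.

**First contribution:** We show that $\Omega(m/\log m)$ rounds are necessary to compute $\mathrm{val}(M)$ (Theorem 4). The proof builds matroids of logarithmic size whose base polytopes evaluate arbitrary lookup tables. We join these into one matroid whose game composes the tables, while each oracle call reads only a short summary of each table.

### 1.2 Approximate equilibria

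GGJ note that their subroutines give convergence rate $O(1/\epsilon)$ when used inside mirror prox or optimistic mirror descent.

**Second contribution:** We show that accuracy $\epsilon m$ requires $\Omega(1/\epsilon)$ rounds of projections, best responses and approximate counts, for $\epsilon\ge(\log m/m)^{1/3}$ (Theorem 8). Euclidean mirror prox matches this bound. In this range, other separable mirror maps, product distributions and parallelism together save at most a constant factor.

### 1.3 Symmetric equilibria

The characterization of symmetric equilibria in GGJ holds for every symmetric $L$, although their algorithm is for diagonal $L$.

**Third contribution:** We show that testing this characterization takes $\Omega(m/\log m)$ rounds for a tridiagonal positive semidefinite $L$ with entries in $\{-1,0,1,2\}$. For positive definite $L$ it takes three rounds (Theorem 10).

**Comparison of the bounds.** The first bound allows exact counting but concerns exponentially small errors. The second concerns inverse polynomial errors, and its proof needs the counts to be approximate. For exact equilibria, $O(m^2\log m)$ rounds suffice for every $L$ (Appendix B), and we leave the remaining gap open. No bound of our kind can hold for spanning trees, since two rounds of rank calls determine a binary matroid.

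Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives a reduction on which Sections 5, 6 and 7 build the three lower bounds.

## 2. Related work

Karp, Upfal and Wigderson (1988) proved that finding a base takes $\tilde\Omega(m^{1/3})$ rounds of independence queries. Chakrabarty, Chen and Khanna (2021) proved the same bound for matroid intersection with rank queries, and an $\tilde\Omega(1/\epsilon)$ bound for approximate submodular minimization. Chakrabarty, Graur, Jiang and Sidford (2022) raised the bound for exact submodular minimization to $\Omega(m/\log m)$ rounds of value queries. Their functions have exponentially large range when scaled to be integral, and their problem is solved by one projection. We know of no earlier nearly linear round bound for matroid games, even with rank queries alone.

Lower bounds for zero-sum games usually hide the loss matrix and reveal the strategy sets (Hazan and Koren, 2016; Ouyang and Xu, 2021; Wu and Fang, 2026). Here the matrix is known. Woodworth and Srebro (2016) proved $\Omega(1/\epsilon)$ bounds for sums of general convex functions accessed through Euclidean proximal oracles. Giang-Tran and Shafiee (2026) give lower bounds for saddle-point methods that access general convex sets by linear optimization. These results are not about matroid polytopes or counting oracles.

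We borrow several ideas. Hiding information in the nonbases of a matroid is classical (Jensen and Korte, 1982). Our lookup tables are elementary split matroids (Joswig and Schröter, 2017; Bérczi et al., 2023), and Lemma 1 extends Theorem 6 of the latter paper. Simulating a computation by linear inequalities goes back to Dobkin, Lipton and Reiss (1979). Lemma 7 is a multiparty form of the pointer chasing bound of Nisan and Wigderson (1993), with an information-theoretic proof in the manner of Klauck et al. (2007). In Section 6, placing the odd and even members of a random chain in two nested matroids is the idea of Chakrabarty, Chen and Khanna.

The new ingredients are the decoding property of the tables and a reduction to one matroid with identity loss that survives projection and counting.

## 3. Preliminaries

We write $r_M$ for the rank function of $M$ and $\chi(F)$ for the indicator vector of $F$. We put $x(F)=\sum_{e\in F}x_e$ and $\lambda^F=\prod_{e\in F}\lambda_e$. Logarithms have base 2. Standard matroid facts can be found in Oxley (2011).

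**Oracles.** An algorithm knows $L$ and the ground set $E$, where $|E|=m\ge2$. It is promised that $M$ has no loops or coloops, and it may make three kinds of calls.

- *Rank.* Given $F\subseteq E$, return $r_M(F)$.
- *Counting.* Given a rational vector $\lambda\ge0$, return $Z_M(\lambda)=\sum_{B}\lambda^B$, summed over the bases of $M$.
- *Projection.* Given $h(x)=\sum_e h_e(x_e)$, return the exact minimizer of $h$ over $B(M)$. Here $h_e$ is differentiable on an open interval containing $(0,1)$, and $h_e'$ is an increasing bijection from that interval onto $\mathbb R$.

The minimizer lies in the domain of $h$, because $B(M)$ meets $(0,1)^E$ and $h_e'$ diverges at the ends of its interval. Projection calls include Euclidean projections, entropy projections and lexicographically optimal bases. A best response takes $m$ parallel rank calls by the greedy algorithm. The marginals of a product distribution take $m+1$ parallel counting calls.

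An algorithm has *width* $Q\ge m$ if it makes at most $Q$ calls per round and its counting weights have numerators and denominators at most $2^Q$. Some bound on the weights is necessary, since one call with $\lambda_e=2^{2^e}$ lists all bases. Calls may depend arbitrarily on random bits and on the answers from earlier rounds. The algorithm must be correct with probability at least $2/3$ on every input.

An $\epsilon$-approximate equilibrium $(x,y)$ gives the value to within $\epsilon$ as $x^TLy$. Lower bounds for the value therefore apply to equilibria.

**Known facts.** The first two facts are from Sections 4.1 and 6 of GGJ. The third is from Hoeffding (1963).

- **(F1)** If $x$ minimizes $h$ over $B(M)$, then every level set $X_\tau=\{e:h_e'(x_e)\le\tau\}$ satisfies $x(X_\tau)=r_M(X_\tau)$.
- **(F2)** If $L$ is symmetric and $x\in B(M)$, then $(x,x)$ is an equilibrium if and only if all bases have the same weight under $Lx$.
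- **(F3)** The intersection of a fixed set with a uniformly random $s$-subset exceeds its mean size by at least $d$ with probability at most $e^{-2d^2/s}$. The same bound holds for the lower tail.

We construct matroids with the following lemma.

**Lemma 1.** *Let $R\ge0$ be an integer. Let each of $f_1,\dots,f_p$ be a nonnegative integer constant plus a matroid rank function on $E$, and suppose that*

$$f_i(X)+f_j(Y)\ge R+|X\cap Y|\qquad\text{for all } i\ne j \text{ and } X,Y\subseteq E.$$

*Then $r(F)=\min\{|F|,R,f_1(F),\dots,f_p(F)\}$ is a matroid rank function.*

*Proof.* Clearly $r(\emptyset)=0$, and adding an element increases $r$ by 0 or 1. It remains to show that $r(F)=r(F+e)=r(F+e')=\sigma$ implies $r(F+e+e')=\sigma$, for distinct $e,e'\notin F$.

This is clear if $\sigma=R$. Otherwise, since $\sigma\le|F|$, there are $i,j$ with $f_i(F+e)=f_j(F+e')=\sigma$. If $i\ne j$, the hypothesis gives $2\sigma\ge R+|F|>2\sigma$, a contradiction. So $i=j$ and $f_i(F)=\sigma$. Submodularity of $f_i$ then gives $f_i(F+e+e')=\sigma$. ∎

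## 4. Reduction to the identity loss matrix

Let $K$ be a matroid on a set $W$ of size $n$. Let $\mathcal G$ be a known partition of $W$ into $q\le n$ *groups*, and define

$$\varphi(z)=\sum_{G\in\mathcal G}\max_{e\in G}z_e,\qquad \mu(K)=\min_{z\in B(K)}\varphi(z).$$

Thus $\mu(K)$ is the value of a game between $K$ and a partition matroid. In this section we encode it in a game where both players use the same matroid.

### 4.1 The construction

We first move $B(K)$ away from the boundary of the cube. Let $S=W\times[3]$. The bases of the matroid $K^+$ on $S$ are the sets that contain two copies of each element of some base of $K$ and one copy of every other element. This is the union of two matroids: $K$ with every element replaced by three parallel copies, and the partition matroid allowing one copy of each element. Its rank is $\rho=n+r_K(W)\in[n,2n]$. Averaging over bases gives two facts.

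- **(a)** If $x\in B(K^+)$, then $z_e=\sum_{i}x_{(e,i)}-1$ defines a point $z\in B(K)$.
- **(b)** If $z\in B(K)$, then $z^+_{(e,i)}=(1+z_e)/3$ defines a point $z^+\in B(K^+)\cap[\frac13,\frac23]^S$.

For $m\ge33n$, let $E$ be the disjoint union of $A$, $S$ and $D$, where $|D|=18n$ and $|A|=m-21n\ge12n$. For $F\subseteq S$, let $r_{\mathcal G}(F)$ count the groups $G$ for which $F$ meets $G\times[3]$. Put $R=18n+q$ and

$$f_1(F)=4n+r_{K^+}(F\cap S)+|F\cap D|,\qquad f_2(F)=18n+r_{\mathcal G}(F\cap S)+|F\cap A|.$$

We have $f_1(X)+f_2(Y)\ge22n+|X\cap Y|-3n\ge R+|X\cap Y|$. By Lemma 1, there is a matroid $M(K)$ with rank function

$$r(F)=\min\{|F|,\ R,\ f_1(F),\ f_2(F)\}.\tag{1}$$

**Key idea:** The minimizer places as much weight as possible on $A$, and then $f_1$ makes him play $K^+$ on $S$. The maximizer takes all of $D$, and then $f_2$ makes her play the partition matroid on $S$.

**Theorem 2.** *The matroid $M(K)$ has no loops or coloops, and*

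$$\mathrm{val}(M(K))=R-4n-\rho+\frac{q+\mu(K)}3.$$

*Proof.* For $F\subseteq S$, (1) gives $r(D\cup F)=18n+r_{\mathcal G}(F)$. Hence the rank is $R$, and $D$ together with one element from each $G\times[3]$ is a base.

For the upper bound, take $z$ attaining $\mu(K)$. Let $x$ equal $4n/|A|\le\frac13$ on $A$, equal $z^+$ on $S$, and equal $(R-4n-\rho)/(18n)\in[\frac23,\frac79]$ on $D$. Then $x(E)=R$. For every $F$ we have $x(F)\le f_1(F)$ and

$$x(F)\le R-4n+|F\cap A|\le f_2(F).$$

So $x\in B(M(K))\cap(0,1)^E$, which rules out loops and coloops. The greedy response to $x$ may scan $D$, then $S$, then $A$. It takes $D$ and a heaviest element of each $G\times[3]$, and earns $R-4n-\rho+(q+\varphi(z))/3$.

For the lower bound, (a) shows that every $x'\in B(K^+)$ satisfies $\sum_G\max_{e\in G\times[3]}x'_e\ge(q+\mu(K))/3$. By the minimax theorem, some $\bar y$ in the base polytope of $r_{\mathcal G}$ has $\bar y^Tx'\ge(q+\mu(K))/3$ for all $x'\in B(K^+)$. Extend $\bar y$ by 0 on $A$ and 1 on $D$ to obtain $y\in B(M(K))$.

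Let $F_t=\{e\in S:1-\bar y_e>t\}$. For every $x\in B(M(K))$,

$$x^Ty=R-\int_0^1x(A\cup F_t)\,dt\ \ge\ R-4n-\int_0^1r_{K^+}(F_t)\,dt.$$

By the greedy algorithm, the last integral equals $\max_{x'\in B(K^+)}(\mathbf 1-\bar y)^Tx'$. This is at most $\rho-(q+\mu(K))/3$. ∎

### 4.2 Simulating the oracles

Now suppose $K=\bigoplus_jK_j$, where the ground sets of the summands are known. Let $S_j$ and $r_j$ be the ground set and rank function of $K_j^+$. For each call, we define the *report* of $K_j$ as follows.

- For a rank call $F$, it is $r_j(F\cap S_j)$.
- For a counting call $\lambda$, it is the list of numbers
$$Z_j(s,\sigma)=\sum\{\lambda^F:F\subseteq S_j,\ |F|=s,\ r_j(F)\ge\sigma\},\qquad 0\le s,\sigma\le m.$$
- For a projection call $h$, let $x^j$ minimize $\sum_{e\in S_j}h_e$ over $B(K_j^+)$. The report is the chain of level sets $\{e\in S_j:h_e'(x^j_e)\le\tau\}$, for $\tau\in\mathbb R$, together with their ranks.

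A report depends only on $K_j$ and the call. At width $Q$ it has $O(m^3Q)=O(Q^4)$ bits. In particular, a projection report contains no real numbers.

**Lemma 3.** *The call and the reports determine the answer for $M(K)$, and also the answer for $K^+$. Moreover, if $\lambda$ and all summands other than $K_j$ are fixed, then $Z_{M(K)}(\lambda)$ is a fixed nonnegative linear combination of $1$ and the numbers $Z_j(s,\sigma)$.*

*Proof.* For rank calls the claim follows from (1) and $r_{K^+}(F)=\sum_jr_j(F\cap S_j)$.

*Counting.* An $R$-set $B$ is a base of $M(K)$ exactly when $f_1(B)\ge R$ and $f_2(B)\ge R$, that is, when

$$r_{K^+}(B\cap S)\ge|B\cap S|+|B\cap A|-4n\quad\text{and}\quad r_{\mathcal G}(B\cap S)+|B\cap A|\ge q.$$

Fix $B\setminus S_j$. If $|B\cap A|\le n$, the first condition always holds, so the contribution to the count does not depend on $K_j$. Otherwise the second condition always holds. Then $B$ is a base exactly when $B\cap S_j$ has a prescribed size and at least a prescribed rank. This proves the last assertion.

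By replacing one summand at a time, we see that equal reports give equal counts. For $K^+$ itself, the count is a product of reported numbers.

*Projection.* Put $w_\tau(e)=(h_e')^{-1}(\tau)$. Consider any matroid $J$ without loops or coloops, with minimizer $x$ and level sets $X_\tau=\{e:x_e\le w_\tau(e)\}$. By (F1), every set $F$ satisfies

$$r_J(F)-w_\tau(F)\ \ge\ (x-w_\tau)(F)\ \ge\ (x-w_\tau)(X_\tau)\ =\ r_J(X_\tau)-w_\tau(X_\tau).$$

The second inequality is strict unless $F\subseteq X_\tau$. We recover the known fact that $X_\tau$ is the largest minimizer of $r_J-w_\tau$ (Fujishige, 2005). These minimizers determine $x$, since $h_e'(x_e)=\min\{\tau:e\in X_\tau\}$.

For every $\tau$, comparing the sets in the report of $K_j$ therefore gives the minimum and the largest minimizer of $r_j-w_\tau$. This settles the case of $K^+$. It also gives the minimum and the largest minimizer of $f_1-w_\tau$, which separates over the sets $S_j$ and the elements of $A\cup D$.

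The other three functions in (1) do not depend on $K$. Subtract $w_\tau$ from all four, and keep those whose minimum is least. The union of their minimizers is the largest minimizer of $r-w_\tau$, so the projection onto $B(M(K))$ is determined. ∎

## 5. Exact Nash equilibria

We now state the main result.

**Theorem 4.** *There is a constant $c>0$ such that, for all $Q\ge m$, every algorithm of width $Q$ that estimates $\mathrm{val}(M)$ to within $2^{-m/\log Q}$ uses at least $cm/\log Q-2$ rounds.*

**Key idea:** We store a function $\pi$ in a small matroid with input and output elements. If a point of its base polytope spells $a$ on the input, it must spell $\pi(a)$ on the output. The groups connect each output to the next input, so $\mu$ depends on a long composition of functions. By Lemma 3, the oracles act on these functions separately.

### 5.1 Lookup tables in base polytopes

Let $p$ be a positive integer, $b=8p$ and $N=2^p$. We need a family $\Sigma$ of $N$ subsets of $[2b]$, each of size $b$, that is closed under complements and has $|a\cap a'|\le3b/4$ for distinct $a,a'\in\Sigma$.

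Such a family can be chosen one complementary pair at a time. By (F3), a random $b$-set meets a given one in fewer than $b/4$ or more than $3b/4$ elements with probability at most $2e^{-p}$, and $(N/2)\cdot2e^{-p}<1$. Note that exactly half of the members of $\Sigma$ contain the element 1.

Given $\pi:\Sigma\to\Sigma$, take the ground set $[2b]\times\{0,1,\dots,8\}$. Call $[2b]\times[8]$ the *input* and $[2b]\times\{0\}$ the *output*. We identify output vectors with vectors on $[2b]$. For $a\in\Sigma$, let

$$H_a=(a\times[8])\ \cup\ \big(([2b]\setminus\pi(a))\times\{0\}\big).$$

For $a\ne a'$ we have $|H_a\cap H_{a'}|\le6b+b=7b$. Hence Lemma 1 applies with $R=9b$ and $f_a(F)=8b+|F\setminus H_a|$. The resulting matroid $\Gamma_\pi$ has base polytope

$$B(\Gamma_\pi)=\Big\{z:\ 0\le z\le1,\ \ \textstyle\sum_ez_e=9b,\ \ z(H_a)\le8b\ \text{ for all } a\in\Sigma\Big\}.\tag{2}$$

Its rank is indeed $9b$, because the constant vector $\frac12$ belongs to this set. That vector satisfies all the inequalities strictly.

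**Lemma 5.** *Let $a\in\Sigma$.*

1. *The set $(a\times[8])\cup(\pi(a)\times\{0\})$ is a base of $\Gamma_\pi$.*
2. *If the input of $z\in B(\Gamma_\pi)$ is within $\ell_1$-distance $\eta$ of $\chi(a\times[8])$, then its output is within $\ell_1$-distance $3\eta$ of $\chi(\pi(a))$.*

*Proof.* The set in part 1 has size $9b$. It meets $H_a$ in $8b$ elements and every other $H_{a'}$ in at most $7b$.

For part 2, we have $z(a\times[8])\ge8b-\eta$. The constraint on $H_a$ then leaves output weight at most $\eta$ outside $\pi(a)$. The input has total weight at most $8b+\eta$, so the output has total weight at least $b-\eta$. Hence the $b$ output elements in $\pi(a)$ carry weight at least $b-2\eta$. The distance is at most $\eta+2\eta$. ∎

### 5.2 Composing the tables

Fix $a_0\in\Sigma$ with $1\notin a_0$. Given $\pi_1,\dots,\pi_k:\Sigma\to\Sigma$, put $a_j=\pi_j(a_{j-1})$. Let $K=K_0\oplus\dots\oplus K_{k+1}$, with the following summands.

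- $K_0$ has only an output, and its only base is $a_0\times\{0\}$.
- $K_j=\Gamma_{\pi_j}$ for $1\le j\le k$.
- $K_{k+1}$ has only an input. Its bases are the $8b$-sets that avoid the element $(1,1)$.

For $0\le j\le k$ and $i\in[2b]$, form a group from the output element $(i,0)$ of $K_j$ and the eight input elements $\{i\}\times[8]$ of $K_{j+1}$. The matroid $K$ has $n=18b(k+1)$ elements and rank $n/2$.

**Lemma 6.** *A point $z\in B(K)$ has $\varphi(z)\ge n/18$, with equality exactly when $z$ is constant on every group. If $1\notin a_k$, then $\mu(K)=n/18$. If $1\in a_k$, then $\mu(K)\ge n/18+24^{-(k+1)}$.*

*Proof.* Every group has nine elements and $z(W)=n/2$. Hence

$$\Delta:=\varphi(z)-\frac n{18}=\sum_{G}\Big(\max_{e\in G}z_e-\frac{z(G)}9\Big),$$

which gives the first claim.

If $1\notin a_k$, choose $a_j\times\{0\}$ in the output of $K_j$ and $a_j\times[8]$ in the input of $K_{j+1}$, for every $j$. By Lemma 5 this is a base, and its indicator vector is constant on every group.

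Now suppose $1\in a_k$, and take any $z\in B(K)$. In a group of nine numbers, the maximum minus the minimum is at most nine times the maximum minus the mean. So these spreads sum to at most $9\Delta$. Consequently the input of $K_j$ is within $\ell_1$-distance $72\Delta$ of eight copies of the output of $K_{j-1}$.

Let $\eta_j$ be the $\ell_1$-distance from the output of $K_j$ to $\chi(a_j)$. Then $\eta_0=0$, and Lemma 5 gives $\eta_j\le24\eta_{j-1}+216\Delta$. Thus $\eta_k\le10\cdot24^k\Delta$.

On the other hand, the output element $(1,0)$ of $K_k$ shares a group with a loop, so its weight is at most $9\Delta$. As $1\in a_k$, this gives $\eta_k\ge1-9\Delta$. Therefore $1\le(10\cdot24^k+9)\Delta\le24^{k+1}\Delta$. ∎

The last ingredient is the pointer chasing bound, proved in Appendix A.

**Lemma 7.** *Let $\pi_1,\dots,\pi_k$ be independent uniformly random functions, with $\pi_j$ held by player $j$. In each of $k-1$ rounds, the players simultaneously publish fixed-length messages, each determined by the sender's function and the messages of earlier rounds. Suppose that $\Lambda$ bits are published in total. Then the expected total variation distance between the uniform distribution and the law of $a_k$ given all messages is at most*

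$$k\sqrt{(\Lambda+k\log N)/N}.$$

*Proof of Theorem 4.* Let $p=\lceil C\log Q\rceil$ for a sufficiently large constant $C$, and let $k=\lfloor m/(594b)\rfloor-1$. We show that at least $k$ rounds are needed. We may assume $k\ge1$. Since $33n=594b(k+1)\le m$, the matroid $M(K)$ is defined.

By Theorem 2 and Lemma 6, $\mathrm{val}(M(K))$ equals a known number if $1\notin a_k$. Otherwise it exceeds that number by at least

$$\tfrac13\,24^{-(k+1)}>2\cdot2^{-8(k+1)}\ge2\cdot2^{-m/\log Q}.$$

An algorithm as in the theorem therefore decides whether $1\in a_k$.

Suppose it uses at most $k-1$ rounds. Choose the functions $\pi_j$ independently and uniformly, and fix the algorithm's random bits so that it succeeds with probability at least $2/3$ over this choice. In every round, let player $j$ publish the reports of $K_j$ for that round's calls. The summands $K_0$ and $K_{k+1}$ are known. By Lemma 3, everyone can compute the answers, and hence the next calls.

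There are at most $m$ players and $m$ rounds, with $Q$ calls per round and $O(Q^4)$ bits per report. So $\Lambda=O(Q^7)$. Since $N\ge Q^C$, the bound in Lemma 7 is less than $1/6$ when $C$ is large. Half of the members of $\Sigma$ contain 1, so the success probability is less than $\frac12+\frac16$. This is a contradiction. ∎

## 6. Approximate Nash equilibria

In this section a counting call may return any number within relative error $1/Q$ of $Z_M(\lambda)$. The algorithm must succeed for every such oracle. Rank and projection calls remain exact.

**Theorem 8.** *There is a constant $c>0$ such that, whenever $Q\ge m$ and $(\log Q/m)^{1/3}\le\epsilon\le c$, every algorithm of width $Q$ that estimates $\mathrm{val}(M)$ to within $\epsilon m$ uses more than $c/\epsilon$ rounds.*

This is tight. The operator $(x,y)\mapsto(y,-x)$ is 1-Lipschitz, and $B(M)\times B(M)$ has squared diameter at most $2m$. Euclidean mirror prox (Nemirovski, 2004) therefore has duality gap $O(m/t)$ after $t$ iterations, each of which uses four projections.

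**Key idea:** Two summands carry alternate constraints from a hidden chain. With high probability, one constraint screens off all later constraints of the same summand. A round of reports therefore uncovers at most two new members of the chain.

### 6.1 Interleaved nested matroids

Let $T$ be a positive even integer, $g$ a positive integer, and $\ell=8gT$. Fix a set $V$ of size $4T\ell$. Choose a uniformly random chain $V=V_0\supset V_1\supset\dots\supset V_T$ with $|V_t|=(4T-t)\ell$. For $1\le t\le T$, put $d_t=g(2T-t)\le\ell/4$ and consider the conditions

$$(U_t):\ |B\cap V_t|\le\tfrac12|V_t|-d_t,\qquad\qquad (L_t):\ |B\cap V_t|\ge\tfrac12|V_t|+d_t.$$

We define three matroids whose bases are subsets of $V$ of size $|V|/2$.

- $K_1$ imposes $(U_t)$ for all odd $t$.
- $K_1'$ imposes $(U_t)$ for all odd $t$, and also $(U_T)$.
- $K_2$ imposes $(L_t)$ for all even $t$.

The first two are nested matroids and the third is the dual of one, provided the conditions can be met. To see that they can, put $e_0=0$ and choose any signs in $e_t=\pm d_t$. Since $|e_t-e_{t-1}|\le\ell/2$, some set $B$ has $|B\cap V_t|=\frac12|V_t|+e_t$ for all $t$. Negative signs give a base of $K_1'$. Alternating signs give a common base of $K_1$ and $K_2$.

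Let $K=K_1\oplus K_2$ and $K'=K_1'\oplus K_2$ on two copies of $V$, so that $n=64gT^2$. The groups pair the two copies of each element. The common base shows that $\mu(K)=|V|/2$. For $(z^1,z^2)\in B(K')$ we have

$$\varphi(z^1,z^2)\ \ge\ z^1(V\setminus V_T)+z^2(V_T)\ \ge\ |V|/2+2gT.$$

By Theorem 2,

$$\mathrm{val}(M(K'))-\mathrm{val}(M(K))\ge2gT/3.\tag{3}$$

For $J\in\{K_1,K_1',K_2\}$, let $J[u]$ retain only the conditions of index at most $u$. Here $u\in[T]$ is odd for $K_1$ and $K_1'$, and even for $K_2$. In particular, $K_1[u]=K_1'[u]$.

**Lemma 9.** *Conditionally on $V_1,\dots,V_u$, each fixed base of $J[u]$ is a base of $J$ with probability at least $1-\beta$, where $\beta=Te^{-g/(16T)}$. The same holds for $J[u]^+$ and $J^+$.*

*Proof.* By taking complements, it suffices to consider a set $B$ satisfying $(U_u)$. Let $t=u+\delta\le T$ with $\delta\ge1$. The mean of $|B\cap V_t|$ is below the bound in $(U_t)$ by at least

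$$d_u\,\frac{4T-t}{4T-u}-d_t=\frac{2Tg\delta}{4T-u}\ge\frac{g\delta}2.$$

Apply (F3) to the random subset $V_u\setminus V_t$ of $V_u$, which has size $\delta\ell$. It shows that $(U_t)$ fails with probability at most $e^{-g^2\delta/(2\ell)}\le e^{-g/(16T)}$. Now sum over $t$. The last claim follows from the definition of $J^+$. ∎

### 6.2 Proof of Theorem 8

Take $T=2\lfloor c/\epsilon\rfloor$ and $g=\lfloor m/(2112T^2)\rfloor$, so that $33n\le m$. The hypothesis gives $m/T^3\ge\log Q/(8c^3)$. For sufficiently small $c$, it follows that $g\ge1$, $g\ge m/(4224T^2)$ and $\beta\le Q^{-20}$. The gap (3) is then at least $m/(6336T)$, which exceeds $2\epsilon m$ for small $c$.

Suppose the algorithm uses at most $T/2$ rounds. Consider a *simulated run* in which round $i$ is answered exactly for the matroid

$$M\big(K_1[2i-1]\oplus K_2[2i]\big).$$

The calls in round $i$ depend only on the random bits and on $V_1,\dots,V_{2i-2}$. We claim that, with probability at least $0.99$, every answer is admissible for both $M(K)$ and $M(K')$.

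Fix a call in round $i$ and a matroid $J\in\{K_1,K_1',K_2\}$. Let $u\in\{2i-1,2i\}$ be the corresponding index. Condition on the random bits and on $V_1,\dots,V_u$, which fixes the call and $J[u]$. Every base of $J^+$ is a base of $J[u]^+$. We compare the reports of $J$ and $J[u]$ using Lemma 9.

- *Rank.* The rank of a fixed set in $J[u]^+$ is witnessed by one base. So it equals the rank in $J^+$ except with probability $\beta$.
- *Projection.* The minimizer over $B(J[u]^+)$ is a convex combination of at most $m$ bases. Except with probability $m\beta$, it lies in $B(J^+)$ and is therefore the minimizer there too. Its level sets then have the same ranks in both matroids, by (F1).
- *Counting.* Let $Z$ and $\tilde Z$ be corresponding entries in the reports of $J$ and $J[u]$. Then $Z\le\tilde Z$, and the rank case gives $\mathbb E Z\ge(1-\beta)\tilde Z$. By Markov's inequality, $Z\ge(1-\frac1{4Q})\tilde Z$ except with probability $4Q\beta$.

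The total probability of an exception, over all calls, matroids and entries, is at most

$$3TQ(m+1)^2\cdot4Q\beta\le48Q^5\beta<0.01.$$

If there is no exception, Lemma 3 shows that the simulated rank and projection answers are exact for both inputs. Applying its last assertion to each summand in turn, we see that each true count lies between $(1-\frac1{4Q})^2$ and 1 times the simulated one. The simulated counts thus have relative error at most $1/Q$, which proves the claim.

For each of the two inputs, let the oracle return the simulated answer when it is admissible and the exact answer otherwise. With probability at least $0.99$, the algorithm gives the same output on both inputs. By (3), that output is wrong for at least one of them. The two success probabilities therefore sum to at most $1.01<4/3$, a contradiction. ∎

## 7. Symmetric Nash equilibria

We return to exact oracles and now allow $L$ to vary.

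**Theorem 10.** *Consider the problem of deciding whether a matroid game has a symmetric Nash equilibrium.*

1. *If $L$ is symmetric and positive definite, three rounds of width $m^2$ decide the problem and find the equilibrium if it exists.*
2. *For all $Q\ge m$, there is a tridiagonal positive semidefinite $L$ with entries in $\{-1,0,1,2\}$ for which every algorithm of width $Q$ uses at least $cm/\log Q-2$ rounds, with $c$ as in Theorem 4.*

*Proof.* By (F2), a point $x\in B(M)$ gives a symmetric equilibrium exactly when the function $x'\mapsto x'^TLx$ is constant on the affine hull of $B(M)$.

*Part 1.* The only point of the affine hull with this property is the unique minimizer of $x^TLx$ over it. One round of rank calls finds a base. A second finds its fundamental circuits, which determine the connected components of $M$ and hence the affine hull. A Euclidean projection then tests whether the minimizer lies in $B(M)$.

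*Part 2.* Take $K$ and its parameters from the proof of Theorem 4. Let $M=K^+\oplus U$, where $U$ is the uniform matroid of rank one on $m-3n$ elements. For each group $G$, draw a path through the 27 elements of $G\times[3]$. Let $L$ be the Laplacian of the union of these paths, with the elements of $U$ isolated. In a suitable order $L$ has the required form, and it does not depend on the functions $\pi_j$. We show that a symmetric equilibrium exists exactly when $1\notin a_k$.

If $1\notin a_k$, Lemma 6 gives a point $z\in B(K)$ that is constant on every group. Extend $z^+$ by any point of $B(U)$ to obtain $x\in B(M)$. Then $Lx=0$, so $(x,x)$ is an equilibrium.

For the converse, let $\bar z$ be the indicator vector of the elements whose first coordinate lies in $a_0$, in every summand. It is constant on every group, and it restricts to a base of $K_0$ and of $K_{k+1}$. On each $\Gamma_{\pi_j}$ its coordinates sum to $9b$. That equation defines the affine hull of $B(\Gamma_{\pi_j})$, since the inequalities in (2) can all hold strictly. Hence $\bar z$ lies in the affine hull of $B(K)$.

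The map $z\mapsto z^+$ is affine, so $\bar z^+$ extends to a point $\bar x$ in the affine hull of $B(M)$ with $L\bar x=0$. If $(x,x)$ is an equilibrium, then

$$x^TLx=\bar x^TLx=0.$$

So $x$ is constant on each $G\times[3]$. Fact (a) gives a point of $B(K)$ that is constant on every group, and Lemma 6 gives $1\notin a_k$.

By Lemma 3, the reports determine all answers for $M$. The pointer chasing argument of Theorem 4 now applies unchanged. ∎

## Appendix A. Pointer chasing

*Proof of Lemma 7.* Let $\Pi_t$ consist of the messages of the first $t$ rounds together with $a_1,\dots,a_t$. Fixing $\Pi_t$ imposes a separate condition on each $\pi_j$, so the functions remain independent given $\Pi_t$. For $0\le t<k$, let $\delta_t$ be the expected total variation distance between the uniform distribution and the law of $a_{t+1}$ given $\Pi_t$. Then $\delta_0=0$.

For $t\ge1$, let $Y$ consist of $\Pi_{t-1}$ and the message of player $t+1$ in round $t$. Conditional independence has two consequences:

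- The law of $\pi_{t+1}$ given $\Pi_t$ equals its law given $Y$.
- The law of $a_t$ given $Y$ equals its law given $\Pi_{t-1}$.

Let $d(Y,a)\in[0,1]$ be the distance from uniform of the law of $\pi_{t+1}(a)$ given $Y$. The two consequences give, in turn,

$$\delta_t=\mathbb E\,d(Y,a_t)\le\delta_{t-1}+\frac1N\sum_{a\in\Sigma}\mathbb E\,d(Y,a).$$

By the inequalities of Pinsker and Jensen, the last term is at most $\big(\frac1N\sum_aI(\pi_{t+1}(a);Y)\big)^{1/2}$. The values $\pi_{t+1}(a)$ are independent, so

$$\sum_aI(\pi_{t+1}(a);Y)\le I(\pi_{t+1};Y)\le H(Y)\le\Lambda+k\log N.$$

Summing over $t$ bounds $\delta_{k-1}$ as required. By convexity, conditioning only on the messages cannot increase the expected distance. ∎

## Appendix B. An upper bound for exact equilibria

The following bound applies the centerpoint method (see Basu and Oertel, 2017). It limits only the number of rounds, and the computation between rounds takes exponential time.

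**Proposition 11.** *For every $L$, an exact equilibrium can be found in $O(m^2\log m)$ rounds, each consisting of one Euclidean projection or one best response.*

*Proof.* Consider an optimal vertex $(x^*,v^*)$ of the linear program

$$\min\{v:\ x\in B(M),\ \ x^TL\chi(B)\le v\ \text{ for all bases } B\}.$$

Given $L$, this vertex is determined by the affine hulls of two faces of $B(M)$: the smallest face containing $x^*$, and the face of best responses to $x^*$. Every face is a matroid base polytope, so its affine hull is specified by a partition of $E$ and one integer in $[0,m]$ for each part. Thus $x^*$ belongs to a set of $2^{O(m\log m)}$ candidates that depends only on $L$.

Take a centerpoint $w$ of the remaining candidates. Every closed halfspace containing $w$ then contains at least a $1/(m+1)$ fraction of them. Compute the Euclidean projection $w'$ of $w$ onto $B(M)$.

- If $w'\ne w$, discard the candidates with $(w-w')^T(x-w)\ge0$. All of them are infeasible.
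- If $w'=w$, find a best response $y$ to $w$, record $w$, and discard the candidates with $x^TLy\ge w^TLy$. None of them is better than $w$.

After $O(m^2\log m)$ steps no candidate remains. The point recorded when $x^*$ was discarded is optimal, so the best recorded point is optimal too. The other player's strategy is found in the same way. ∎
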